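# A Short Proof of Sharp Adaptive Estimation of Smooth Multivariate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lepski and Levit on adaptive pointwise estimation, in white Gaussian noise, of functions on $\mathbb R^d$ with exponentially decreasing Fourier transforms. If the minimax variance on a class is $\varepsilon^2S$, the exact adaptive normalization for the $p$-th power loss is $\big((p+2(d-1))\,\varepsilon^2S\log S\big)^{1/2}$.

The selection procedure is replaced by one inf–sup formula, whose error is bounded by substituting a single index. The lower bound follows from the pigeonhole principle, for all $p>0$ and $d\ge1$ at once.

For $d\ge2$ the original formula for $S$ is too small by a constant factor, and with that formula the upper bound is false. We prove it with the correct value. The original lower bound and the adaptive optimality assertion follow unchanged.

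*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C20.
*Key words:* pointwise adaptation, exact constants, oracle inequality, band-limiting.

## 1 Introduction

This paper gives a new proof of the main result of Lepski and Levit [12]. A function $f:\mathbb R^d\to\mathbb R$ is observed in the model

$$dV(y)=f(y)\,dy+\varepsilon\,dW(y),\qquad y\in\mathbb R^d, \tag{1.1}$$

and its value at a point $x$ is to be estimated as $\varepsilon\to0$. The Fourier transform of $f$ decreases exponentially, at unknown rates and along unknown axes. Theorems 5.1 and 6.1 of [12] are matching upper and lower bounds for this problem. Together they say that one estimator is adaptively minimax on every ample regular non-parametric scale of such classes.

The logarithmic cost of pointwise adaptation was found by Lepski [10]; see also Brown and Low [2]. Exact constants for infinitely differentiable functions of one variable are due to Lepski and Levit [11], and Klemelä and Tsybakov [8] obtained exact constants on scales of finite smoothness. The cost of unknown axes is studied at the level of rates by Serdyukova [13]. The general selection rules of Goldenshluger and Lepski [5] and of Laurent, Ludeña and Prieur [9] satisfy oracle inequalities with unspecified leading constants, so these do not give the result of [12]. We know of no other proof of it.

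The upper bound in [12] orders the estimators by variance, tests them in pairs and selects the first one accepted. Selecting too early is handled by an independence lemma, and selecting too late by an auxiliary chain of estimators. We select nothing. If $X(A)$ is the estimator that keeps the frequencies in $A$, ours is

$$\inf_i\sup_j\,\{X(A_i\cup A_j)+\varepsilon\tau_i-\varepsilon\tau_j\},$$

where neither the sets $A_i$ nor the numbers $\tau_i$ depend on $\varepsilon$ or on the scale. Substituting a good index for $i$ bounds it from above, and substituting the same index for $j$ bounds it from below. The penalty is paid exactly once, which makes the constant sharp. In the lower bound, a family of disjoint events replaces the mixture likelihood ratio, the von Bahr–Esseen inequality and the separate treatment of $p\le1$, $p>1$ and $d=1$.

Several ingredients are borrowed. The unions $A_i\cup A_j$ are the spectral majorants of [12]. The angular resolution of our net and the thin rotated sets in the lower bound also come from there. The closest precedent for our formula is the min–max of pairwise estimators used by Juditsky and Nemirovski [7, Section 3.2] on finite unions of convex sets, a problem studied earlier by Cai and Low [3]. Chatterjee [4] bounds a penalized min–max of local averages by the same kind of substitution, and differences of penalties occur in $\rho$-estimation [1]. Summable weights are standard in model selection; cf. [9]. Counting disjoint events is the device of strong converses in coding theory [14].

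One statement of [12] has to be corrected. Its results are expressed through the minimax variance $\varepsilon^2S_\alpha$ of a class, and for $d\ge2$ the value given for $S_\alpha$ rests on an erroneous bias integral (Remark 3.1). With that value no estimator has the properties asserted in its Theorem 5.1 (Remark 6.1). We prove that theorem for the same classes with the true minimax variance. We also obtain its printed bound for all functions satisfying the printed bias estimate (Remark 5.1). Two conventions left implicit in [12] are stated in Section 4.

Sections 2–4 describe the model, the classes and the notion of optimality. The upper bound is proved in Section 5, and the lower bound and optimality in Section 6. No result of [12] is used in the proofs.

## 2 The model

**Observations.** Fix $x\in\mathbb R^d$ and $p>0$. In (1.1), $W$ is a Brownian sheet, and $f\in\mathbf L_2(\mathbb R^d)$ is continuous with an integrable Fourier transform $\hat f(t)=\int e^{\mathrm it'y}f(y)\,dy$. We write $|B|=|\det B|$, $\|\cdot\|$ for the Euclidean or operator norm, and $\xi$ for a standard normal variable. Let $m$ be Lebesgue measure divided by $(2\pi)^d$.

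A *band* is a bounded Borel set $A=-A$. The real kernel $k_A$ with $\hat k_A=\mathbf 1_A$ satisfies $k_A(0)=\int k_A^2=m(A)$. Put

$$X(A)=\int k_A(x-y)\,dV(y)=\mathbf E_fX(A)+\varepsilon Z(A).$$

The centered Gaussian variables $Z(A)$ are additive over disjoint bands. Parseval's formula and Fourier inversion give

$$\mathbf E\,Z(A)Z(A')=m(A\cap A'),\qquad |\mathbf E_fX(A)-f(x)|\le b_f(A):=\int_{A^c}|\hat f|\,dm. \tag{2.1}$$

We shall also use the Cameron–Martin formula (cf. [6, Appendix II]):

$$\frac{d\mathbf P_f}{d\mathbf P_0}=\exp\Big\{\varepsilon^{-2}\int f\,dV-\tfrac12\varepsilon^{-2}\int f^2\Big\}. \tag{2.2}$$

**Classes and scales.** For $\mathbf r=(R,r_1,\dots,r_d)>0$ and a non-singular matrix $\Gamma$, let

$$q_{\mathbf r}(u)=\sum_{l=1}^d|u_l|^{r_l},\qquad \alpha(t)=R|\Gamma|e^{-q_{\mathbf r}(\Gamma t)},\qquad \mathcal A_\alpha=\{f:|\hat f|\le\alpha\}.$$

A *scale* is a set $\mathcal K=\mathcal K_\varepsilon$ of such $\alpha$. As in [12], all scales are assumed uniform: the components of $\mathbf r$ stay in a fixed compact subset of $(0,\infty)$, and $\inf_{\mathcal K}|\Gamma|/\varepsilon^2\to\infty$.

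Throughout, $\varepsilon$ is sufficiently small, and asymptotic relations are uniform in $\alpha\in\mathcal K$ and $f\in\mathcal A_\alpha$. Constants may depend on $d$, $p$, the scale and an auxiliary number $\eta\in(0,1)$, which is sent to zero last.

## 3 Estimation on a known class

**The effective band.** Fix a level $L=L_\alpha$, depending only on $\varepsilon$, $\mathbf r$ and $|\Gamma|$, such that

$$L=(1+o(1))\,\tfrac12\log(|\Gamma|/\varepsilon^2). \tag{3.1}$$

Any such choice will do. Define

$$E_\alpha(\lambda)=\{t:q_{\mathbf r}(\Gamma t)\le\lambda L\},\qquad S_\alpha=m(E_\alpha(1)).$$

Put $\beta=\sum_l1/r_l$ and $G_\alpha=\Gamma^{-1}\operatorname{diag}(L^{1/r_l})$. Rescaling the coordinates gives

$$E_\alpha(\lambda)=G_\alpha\{q_{\mathbf r}\le\lambda\},\qquad m(E_\alpha(\lambda))=\lambda^\beta S_\alpha,\qquad S_\alpha\asymp|G_\alpha|=L^\beta/|\Gamma|. \tag{3.2}$$

In particular,

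$$\varepsilon\sqrt{S_\alpha}=e^{-L+o(L)},\qquad |\Gamma|S_\alpha=e^{o(L)}. \tag{3.3}$$

**Lemma 3.1.** *Fix $\eta\in(0,1)$. For small $\varepsilon$ and all $\alpha\in\mathcal K$:*

*(a) $b_f(E_\alpha(1+\eta))\le\varepsilon\sqrt{S_\alpha}$ for all $f\in\mathcal A_\alpha$;*

*(b) $\alpha(t)\ge e^{\eta L/2}\,\varepsilon/\sqrt{S_\alpha}$ for all $t\in E_\alpha(1-\eta)$.*

**Proof.** Since $m\{q_{\mathbf r}\le z\}=z^\beta m\{q_{\mathbf r}\le1\}$, the left side of (a) is at most

$$R\,m\{q_{\mathbf r}\le1\}\int_{(1+\eta)L}^\infty\beta z^{\beta-1}e^{-z}\,dz=e^{-(1+\eta)L+o(L)}.$$

The left side of (b) is at least $R|\Gamma|e^{-(1-\eta)L}$. Both claims now follow from (3.3). $\square$

The lemma identifies $\varepsilon^2S_\alpha$ as the asymptotic minimax mean square error on $\mathcal A_\alpha$. By (a), used with $\eta/2$ and its exponentially small bound, the estimator $X(E_\alpha(1+\eta))$ has negligible bias. By (b), with $A=E_\alpha(1-\eta)$, the class contains $\varepsilon\theta k_A(x-\cdot)/\sqrt{m(A)}$ for $\theta$ in an interval growing to the whole line, and on this family the problem is to estimate a normal mean. This interpretation is not needed in the proofs below.

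**Remark 3.1.** To compare with [12], take $L=\beta c$, where $c$ is the root of equation (3.18) there. Taking logarithms in that equation gives (3.1). In place of $S_\alpha$, [12] uses $S_\alpha^\square=m(Q_\alpha)$, where

$$Q_\alpha=\{t:|(\Gamma t)_l|^{r_l}\le L/(\beta r_l),\ l=1,\dots,d\}$$

is a parallelepiped inscribed in $E_\alpha(1)$. Thus

$$S_\alpha=\kappa(\mathbf r)S^\square_\alpha,\qquad \kappa(\mathbf r)=2^{-d}\operatorname{vol}\{q_{\mathbf r}\le1\}\prod_l(\beta r_l)^{1/r_l}. \tag{3.4}$$

The factor $\kappa$ is bounded on each scale. It equals $1$ for $d=1$ and exceeds $1$ for $d\ge2$.

Formula (3.11) of [12] bounds the bias of $X(Q_\alpha)$ by integrating over the set where *all* the inequalities defining $Q_\alpha$ fail. The complement of $Q_\alpha$ is the larger set where *at least one* fails. For example, take $d=2$, $x=0$ and $\hat f(t)=\alpha(t)=e^{-\|t\|^2}$, so that $\kappa=\pi/2$. The bias of $X(Q_\alpha)$ is then $\varepsilon^{1/2+o(1)}$, while its standard deviation is $\varepsilon^{1+o(1)}$.

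## 4 Adaptation over scales

**Non-degenerate scales.** Let $g_1,\dots,g_d$ be the columns of $G_\alpha$. Up to bounded factors, their lengths are the band-scale parameters $s_l$ of [12]. We assume that for some constant $K$

$$\prod_l\|g_l\|\le K|G_\alpha|, \tag{4.1}$$

$$\min_l\|g_l\|\ge1/K. \tag{4.2}$$

Hadamard's inequality and Cramer's rule then give

$$S_\alpha\asymp\prod_l\|g_l\|\ge K^{-d},\qquad\|G_\alpha^{-1}\|=O(1). \tag{4.3}$$

Condition (4.1) is condition (4.1) of [12]. Condition (4.2) is implicit there, since the grid for the $s_l$ starts at $1$; see (5.5) and (5.11) of that paper. It cannot be omitted (Remark 6.2).

**Definition 4.1.** A scale is *non-parametric* (NP) if $\inf_{\mathcal K}\min_l\|g_l\|\to\infty$, and *partially parametric* (PP) otherwise.

On an NP-scale, (4.2) is automatic and $S_\alpha\to\infty$.

**The competing estimators.** Put

$$\psi^2(S)=(p+2(d-1))\,\varepsilon^2S\log(S\vee2).$$

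Writing $S\vee2$ for $S$ only keeps the logarithm away from zero. For $\mathcal P\subset\mathcal K$ let

$$\mathcal R(\tilde f_\varepsilon,\mathcal P)=\sup_{\alpha\in\mathcal P}\ \sup_{f\in\mathcal A_\alpha}\mathbf E_f|\tilde f_\varepsilon-f(x)|^p.$$

The class $\mathfrak F_p$ consists of the estimators, possibly randomized, for which $\mathcal R(\tilde f_\varepsilon,\{\alpha\})=O(\psi^p(S_\alpha))$ on every PP-scale. By (3.4), using $S_\alpha^\square$ here gives the same class.

For any constant $a>0$, the single class with $R=r_l=1$ and $\Gamma=a^{-1}\log(1/\varepsilon)I$ has $G_\alpha\to aI$. It is therefore a PP-scale with bounded $S_\alpha$. Since it contains $f=0$, every $\tilde f_\varepsilon\in\mathfrak F_p$ satisfies

$$\mathbf E_0|\tilde f_\varepsilon|^p=O(\varepsilon^p). \tag{4.4}$$

Classes of equal difficulty are pooled. We allow either $\mathcal K(S)=\{\alpha\in\mathcal K:S_\alpha=S\}$ or, exactly as in [12], $\mathcal K(S)=\{\alpha\in\mathcal K:S^\square_\alpha=S\}$.

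**Definition 4.2.** An estimator $f^*_\varepsilon\in\mathfrak F_p$ is *adaptively minimax* on $\mathcal K$ if for every $\tilde f_\varepsilon\in\mathfrak F_p$

$$\limsup_{\varepsilon\to0}\ \sup_{S:\,\mathcal K(S)\ne\emptyset}\frac{\mathcal R(f^*_\varepsilon,\mathcal K(S))}{\mathcal R(\tilde f_\varepsilon,\mathcal K(S))}\le1.$$

## 5 The adaptive estimator

**Theorem 5.1.** *There is an estimator $f_\varepsilon^*\in\mathfrak F_p$ such that on every NP-scale*

$$\limsup_{\varepsilon\to0}\ \sup_{\alpha\in\mathcal K}\ \sup_{f\in\mathcal A_\alpha}\mathbf E_f\big|\psi^{-1}(S_\alpha)(f_\varepsilon^*-f(x))\big|^p\le1.$$

We first construct a countable family of bands and then combine the corresponding estimators.

**A net of bands.** Let $D_1,D_2,\dots$ list the symmetric finite unions of bounded open boxes with rational vertices. Let $M$ run over the non-singular integer matrices whose columns have sup-norms $2^{a_1},\dots,2^{a_d}$ for some integers $a_l\ge1$. For $i=(M,n)$ put

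$$A_i=MD_n,\qquad w_i=2^{-n}\prod_la_l^{-2}\,2^{-(d-1)a_l}.$$

There are $O(2^{(d-1)a})$ integer vectors of sup-norm $2^a$. Hence $\sum_iw_i<\infty$.

**Proposition 5.1.** *Fix a scale and $\eta\in(0,1)$. For each $\alpha\in\mathcal K$ there is an index $i$ such that*

$$E_\alpha(1+\eta)\subset A_i,\qquad m(A_i)\le(1+\eta)^{\beta+1}S_\alpha, \tag{5.1}$$

$$\log(1/w_i)\le(d-1)\log S_\alpha+O(\log\log(S_\alpha+3)). \tag{5.2}$$

**Proof.** By (4.3) there is a constant $N$ with $N\ge2d\|G_\alpha^{-1}\|$ for all $\alpha$. Choose $\lambda_l\in[N,2N)$ so that $\lambda_l\|g_l\|_\infty=2^{a_l}$ with $a_l$ an integer. Then $a_l\ge1$, because $\sqrt d\,\|G_\alpha^{-1}\|\,\|g_l\|_\infty\ge1$.

Round the entries of $G_\alpha\operatorname{diag}(\lambda_l)$ to the nearest integers. This preserves the sup-norms of the columns and gives a matrix $M=G_\alpha\operatorname{diag}(\lambda_l)+\Delta$ with $\|\Delta\|\le d$. Since $\|G_\alpha^{-1}\Delta\|\le N/2$, the singular values of

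$$T=G_\alpha^{-1}M=\operatorname{diag}(\lambda_l)+G_\alpha^{-1}\Delta$$

lie in $[N/2,3N]$. So $M$ is non-singular, and

$$E_\alpha(1+\eta)=MF(T,\mathbf r),\qquad F(T,\mathbf r)=\{u:q_{\mathbf r}(Tu)\le1+\eta\},$$

where $(T,\mathbf r)$ lies in a fixed compact set.

The sets $F(T,\mathbf r)$ are compact and symmetric, and lie in one closed ball. By outer regularity, each is contained in some $D_n$ with $m(D_n)<(1+\eta)\,m(F(T,\mathbf r))$. The same $D_n$ serves for all nearby $(T,\mathbf r)$. Indeed, $m(F(T,\mathbf r))$ is continuous, and the jointly continuous function $q_{\mathbf r}(Tu)$ exceeds $1+\eta$ on the compact part of the ball outside $D_n$. By compactness finitely many $D_n$ suffice, so (5.1) holds with $i=(M,n)$ and $n=O(1)$.

Finally, $\prod_l2^{a_l}\asymp S_\alpha$ by (4.3). In particular $a_l=O(\log(S_\alpha+3))$, and (5.2) follows. $\square$

**Combining the estimators.** Put

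$$v_i=m(A_i)\vee1,\qquad\tau_i=\sqrt{v_i\big(p\log v_i+2\log(1/w_i)\big)},$$

and define

$$f^*_\varepsilon=\inf_i\sup_j\,\{X(A_i\cup A_j)+\varepsilon\tau_i-\varepsilon\tau_j\}. \tag{5.3}$$

The index set is countable, so $f^*_\varepsilon$ is measurable. The next lemma shows in particular that it is almost surely finite.

**Lemma 5.1.** *For each $i$ there is a random variable $\zeta_i\ge0$ with $\mathbf E\zeta_i^p\le C(d,p)\,v_i^{p/2}$ such that, for every $f$,*

$$|f_\varepsilon^*-f(x)|\le\varepsilon\tau_i+b_f(A_i)+\varepsilon\zeta_i. \tag{5.4}$$

**Proof.** Let $\zeta_i=\sup_j(|Z(A_i\cup A_j)|-\tau_j)_+$. Enlarging a band can only decrease $b_f$, so by (2.1)

$$|X(A_i\cup A_j)-f(x)|\le b_f(A_i)+\varepsilon\zeta_i+\varepsilon\tau_j\qquad\text{for all }j.$$

Setting the inner or the outer index in (5.3) equal to the given $i$ yields, respectively,

$$\inf_j\{X(A_i\cup A_j)+\varepsilon\tau_j\}-\varepsilon\tau_i\ \le\ f^*_\varepsilon\ \le\ \sup_j\{X(A_i\cup A_j)-\varepsilon\tau_j\}+\varepsilon\tau_i.$$

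These two displays give (5.4).

By additivity, $\zeta_i\le|Z(A_i)|+\sup_j(|Z(A_j\setminus A_i)|-\tau_j)_+$. The first term has $p$-th moment at most $v_i^{p/2}\mathbf E|\xi|^p$. The normal density satisfies $\varphi(u+z)\le e^{-z^2/2}\varphi(u)$ for $u,z\ge0$, whence $\mathbf E(|\xi|-z)_+^p\le e^{-z^2/2}\mathbf E|\xi|^p$. Since $Z(A_j\setminus A_i)$ has variance at most $v_j$, the second term has $p$-th moment at most

$$\mathbf E|\xi|^p\sum_jv_j^{p/2}e^{-\tau_j^2/(2v_j)}=\mathbf E|\xi|^p\sum_jw_j<\infty.$$

As $v_i\ge1$, the moment bound follows. $\square$

**Proof of Theorem 5.1.** Let $f\in\mathcal A_\alpha$, and apply (5.4) with the index $i$ of Proposition 5.1. Then $v_i\asymp S_\alpha$, and $b_f(A_i)\le\varepsilon\sqrt{S_\alpha}$ by Lemma 3.1(a). Hence

$$|f^*_\varepsilon-f(x)|\le\varepsilon\tau_i+U,\qquad\mathbf EU^p=O\big((\varepsilon^2S_\alpha)^{p/2}\big).$$

On any scale, (5.1) and (5.2) give $\varepsilon\tau_i=O(\psi(S_\alpha))$. Thus $f_\varepsilon^*\in\mathfrak F_p$.

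On an NP-scale $S_\alpha\to\infty$, so that

$$\varepsilon^2\tau_i^2\le(1+o(1))(1+\eta)^{\beta+1}\psi^2(S_\alpha),\qquad\mathbf EU^p=o(\psi^p(S_\alpha)).$$

Apply the inequality $(z+u)^p\le(1+\eta)z^p+C(p,\eta)u^p$, valid for $z,u\ge0$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the theorem, since $\beta$ is bounded. $\square$

**Remark 5.1.** The proof of Proposition 5.1 applies equally to $Q_\alpha$, with $\max_l\beta r_l|u_l|^{r_l}$ in place of $q_{\mathbf r}(u)$. So the same estimator has risk at most $(1+o(1))\psi^p(S^\square_\alpha)$, uniformly over the functions with $b_f(Q_\alpha)=O(\varepsilon\sqrt{S^\square_\alpha})$. This is the printed bound of [12], under the bias estimate (3.22) on which its proof relies.

## 6 Optimality

A scale is *regular* if $\inf_{\mathcal K}|\Gamma|/\varepsilon^{2(1-\gamma)}$ stays away from zero for some $\gamma\in(0,1)$. By (3.1), this implies

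$$\log(1/\varepsilon)=O(L_\alpha). \tag{6.1}$$

Let $[\alpha]$ be the set of $\alpha'\in\mathcal K$ with the same $\mathbf r$ as $\alpha$ and with $S_{\alpha'}=S_\alpha$. By (3.4), each pool $\mathcal K(S)$, of either kind, is a union of such sets.

**Definition 6.1.** An NP-scale is *ample* if the following holds for every $\rho>0$ and all small $\varepsilon$. For each $\alpha\in\mathcal K$ and each line through the origin, there is $\alpha'\in[\alpha]$ such that $E_{\alpha'}(1)$ lies within distance $S_\alpha^\rho$ of that line.

This includes the ample scales of [12]. There one may, keeping $\mathbf r$ and $S^\square_\alpha$ fixed, turn $g_1$ in any direction and give $g_2,\dots,g_d$ slowly increasing lengths, that is, lengths $S_\alpha^{o(1)}$. Since $\{q_{\mathbf r}\le1\}\subset[-1,1]^d$, the resulting band lies within distance $\sum_{l\ge2}\|g_l\|$ of the line $\mathbb Rg_1$. For $d=1$ every NP-scale is ample.

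**Theorem 6.1.** *Let $\mathcal K$ be an ample regular NP-scale. Every estimator satisfying (4.4), and so every member of $\mathfrak F_p$, obeys*

$$\liminf_{\varepsilon\to0}\ \inf_{\alpha\in\mathcal K}\ \psi^{-p}(S_\alpha)\,\mathcal R(\tilde f_\varepsilon,[\alpha])\ge1.$$

Since $S_\alpha\ge S_\alpha^\square$, this contains Theorem 6.1 of [12].

**Proof.** Fix $\eta\in(0,1)$, write $S=S_\alpha$, and put

$$\delta=S^{\eta-1},\qquad h=S^{\eta/(d+1)},\qquad\theta=\sqrt{(1-\eta)(p+2(d-1))\log S}.$$

Choose $J\asymp\delta^{1-d}$ lines through the origin with pairwise angles at least $\delta$; for $d=1$ take $J=1$. Then

$$e^{\theta^2/2}\asymp J\,S^{(1-\eta)p/2},\qquad e^{\theta^{3/2}}=S^{o(1)}. \tag{6.2}$$

*The alternatives.* Take $\alpha_j\in[\alpha]$ with $E_{\alpha_j}(1)$ in the tube of radius $h$ around the $j$-th line. A non-zero point of two tubes makes an angle of at least $\delta/2$ with one of their axes, so its norm is at most $\pi h/\delta$. The bands

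$$C_j=E_{\alpha_j}(1-\eta)\cap\{\|t\|>\pi h/\delta\}$$

are therefore disjoint. The part removed from each has volume $O(h^d/\delta)=O(S/h)$, so $m(C_j)=(1+o(1))(1-\eta)^\beta S$. Define

$$f_j(y)=\frac{\varepsilon\theta\,k_{C_j}(x-y)}{\sqrt{m(C_j)}},\qquad Y_j=\frac{X(C_j)}{\varepsilon\sqrt{m(C_j)}}.$$

By (3.3) and (6.1), $\theta^2=O(\log(1/\varepsilon))=O(L_{\alpha_j})$. Since $|\hat f_j|=\varepsilon\theta\,m(C_j)^{-1/2}\mathbf 1_{C_j}$, Lemma 3.1(b) shows that $f_j\in\mathcal A_{\alpha_j}$. Moreover,

$$f_j(x)=\varepsilon\theta\sqrt{m(C_j)}=(1+o(1))(1-\eta)^{(\beta+1)/2}\psi(S). \tag{6.3}$$

Under $\mathbf P_j=\mathbf P_{f_j}$, the variables $Y_j-\theta$ and $Y_i$, $i\ne j$, are standard normal. By (2.2), $d\mathbf P_j/d\mathbf P_0=\exp(\theta Y_j-\theta^2/2)$.

*The pigeonhole argument.* The events

$$H_j=\{|Y_j-\theta|\le\sqrt\theta,\ \ Y_i<\theta-\sqrt\theta\ \text{ for all }i\ne j\}$$

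are disjoint. By the union bound and (6.2),

$$\mathbf P_j(H_j^c)\le\mathbf P(|\xi|>\sqrt\theta)+Je^{-(\theta-\sqrt\theta)^2/2}\to0.$$

Let $\Omega=\{|\tilde f_\varepsilon|>\varepsilon\sqrt S\}$. By (4.4) and Markov's inequality, $\mathbf P_0(\Omega)=O(S^{-p/2})$. Hence $\mathbf P_0(\Omega\cap H_j)=O(S^{-p/2}/J)$ for some $j$. Bounding the likelihood ratio on $H_j$ and using (6.2), we get

$$\mathbf P_j(\Omega\cap H_j)\le e^{\theta^2/2+\theta^{3/2}}\,\mathbf P_0(\Omega\cap H_j)\le S^{-\eta p/2+o(1)}\to0.$$

Thus $\mathbf P_j(\Omega)\to0$ for this $j$, and

$$\mathbf E_{f_j}|\tilde f_\varepsilon-f_j(x)|^p\ge(1-o(1))\big(f_j(x)-\varepsilon\sqrt S\big)^p.$$

Since $\varepsilon\sqrt S=o(\psi(S))$, the theorem follows from (6.3) on letting $\eta\to0$. $\square$

**Corollary 6.1.** *The estimator (5.3) is adaptively minimax on every ample regular NP-scale, for either choice of the pools $\mathcal K(S)$.*

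**Proof.** Let $\Psi=\sup\{\psi(S_\alpha):\alpha\in\mathcal K(S)\}$, which is finite by (3.4). Uniformly in $S$, Theorem 5.1 gives $\mathcal R(f^*_\varepsilon,\mathcal K(S))\le(1+o(1))\Psi^p$. The pool contains $[\alpha]$ whenever it contains $\alpha$, so Theorem 6.1 gives $\mathcal R(\tilde f_\varepsilon,\mathcal K(S))\ge(1-o(1))\Psi^p$ for every $\tilde f_\varepsilon\in\mathfrak F_p$. $\square$

We end by showing that the correction of $S_\alpha$ and condition (4.2) are both needed when $d\ge2$.

**Remark 6.1.** Take $R=1$, $r_l=2$ and $\Gamma=\operatorname{diag}(\varepsilon,1,\dots,1)\,\Gamma_o$, where $\Gamma_o$ runs over all orthogonal matrices. The columns of $G_\alpha$ are orthogonal, with lengths $\sqrt L/\varepsilon,\sqrt L,\dots,\sqrt L$, so this is an ample regular NP-scale. By Theorem 6.1, the maximal risk of any member of $\mathfrak F_p$, divided by $\psi^p(S_\alpha^\square)$, has lower limit at least $\kappa^{p/2}>1$. Hence Theorem 5.1 is false with $S^\square_\alpha$ in place of $S_\alpha$.

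**Remark 6.2.** Without (4.2) the class $\mathfrak F_p$ would be empty. Take $R=r_l=1$ and

$$\Gamma=a^{-1}\log(1/\varepsilon)\operatorname{diag}(\varepsilon^{d-1},\varepsilon^{-1},\dots,\varepsilon^{-1})\,\Gamma_o.$$

Then $S_\alpha$ tends to a positive constant, while the bands lie within distance $O(\varepsilon)$ of arbitrary lines. The construction above therefore gives alternatives $f_1,\dots,f_J$ for any fixed $J$ and $\theta$. The $\chi^2$-divergence of $J^{-1}\sum_j\mathbf P_j$ from $\mathbf P_0$ is $(e^{\theta^2}-1)/J$, which is small for large $J$. So the maximal risk over $0,f_1,\dots,f_J$ is at least a fixed multiple of $(\varepsilon\theta)^p$. As $\theta$ is arbitrary, it is not $O(\varepsilon^p)$.
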